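# Tight Bounds for Preclustering Imprecise Points with Nearly Linearly Many Preclusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a set of imprecise points, given as disjoint balls in a Euclidean space of arbitrary dimension, can be partitioned before the exact locations are known. Abam et al. (Algorithmica 2022) showed that $3k$ preclusters approximate the optimal $k$-clustering of every realization within a factor of about 13.9 for $k$-median and 194 for $k$-means. We determine how far these factors can be lowered with nearly linearly many preclusters. Let $\Lambda:=3+2\sqrt2\approx5.83$, and let $z=1$ for $k$-median and $z=2$ for $k$-means.

For every integer $t\ge3$ and all $k$ sufficiently large in terms of $t$, the best ratio that $tk$ preclusters guarantee in all dimensions is $\Lambda^z+\Theta(1/t^2)$. For congruent balls, ratio $\Lambda$ is achieved for $k$-median with $3k$ preclusters, and ratio $\Lambda^2\approx33.97$ for $k$-means with $4k$ preclusters. Neither constant can be lowered with $k^{1+o(1)}$ preclusters, even for congruent balls in dimension $O(\log k)$. This range of sizes is sharp: for every fixed $0<\gamma\le1$ and large $k$, arbitrary disjoint balls admit a preclustering of size $k^{1+\gamma}$ with ratio $\Lambda^z-\Omega(\gamma)$.

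**Keywords** Computational Geometry · Clustering · Imprecise Points · Lower Bounds

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centroids that minimize the sum of the distances, or of the squared distances, from the input points to their nearest centroids. When the input comes from measurements, one may know only a ball that contains each point. Such *imprecise points* have been considered for many geometric problems, for instance convex hulls [12] and Delaunay triangulations [7].

Abam, de Berg, Farahzad, Haji Mirsadeghi and Saghafian [1] proposed to cluster the balls themselves. Their *preclustering* may have more than $k$ parts, but it must compete with the optimal $k$-clustering wherever the points turn out to be. Their algorithm isolates the largest balls and clusters the centers of the others. It achieves a constant ratio with $3k$ preclusters, and neither the size nor the ratio depends on the dimension or on the number of balls.

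They also showed that $3k-3$ preclusters can be necessary for a bounded ratio, and that sufficiently small ratios below 1 require $\Omega(\log n)$ preclusters for $k$-median and $k$-means on $n$ balls. They asked for the gap between their bounds to be closed. For these two objectives and $3k$ or more preclusters, we know of no published lower bound on the ratio that exceeds 1.

Other ways to cluster regions lead to different questions. Huang, Klimenko and Raichel [10] study $k$-center when it suffices to reach one point of each region. Hossain and Raichel [9] assign whole point sets to centers under a fixed cost function. In neither model is one partition compared with a separate optimum for each realization.

**Problem statement and notation** Let $B=\{b_1,\dots,b_n\}$ be a set of disjoint closed balls in $\mathbb R^d$, where $b_j$ has center $c_j$ and radius $r_j>0$. A *$B$-instance* is a set $P=\{p_1,\dots,p_n\}$ with $p_j\in b_j$. Throughout, $z=1$ refers to $k$-median and $z=2$ to $k$-means. For a partition $\mathcal C$ of $B$ into *preclusters*, define

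$$\mathrm{Opt}_z(P,k):=\min_{|S|\le k}\sum_{j}\min_{s\in S}|p_js|^z,\qquad \mathcal C\text{-}\mathrm{Cost}_z(P):=\sum_{C\in\mathcal C}\min_{q\in\mathbb R^d}\sum_{b_j\in C}|p_jq|^z .$$

Thus the centroid of a precluster is chosen after $P$ is revealed. We call $\mathcal C$ an *$(f,\alpha)$-preclustering* if it has at most $f$ preclusters and $\mathcal C\text{-}\mathrm{Cost}_z(P)\le\alpha\cdot\mathrm{Opt}_z(P,k)$ for every $B$-instance $P$. We refer to $f$ as the *size* and to $\alpha$ as the *ratio*.

Let $\alpha_z(k,f)$ be the infimum of all $\alpha$ such that every $B$, in every dimension, has an $(f,\alpha)$-preclustering. Define $\alpha_z^{=}(k,f)$ in the same way for sets of congruent balls. We write $x_+:=\max(x,0)$ and

$$\beta:=\sqrt2-1,\qquad \Lambda:=1+\frac2\beta=\frac{\sqrt2+1}{\sqrt2-1}=3+2\sqrt2 .$$

All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

For $t\ge 3$, Theorem 7 of [1] gives ratio $(1+2/r_d^t)^z$ with $tk$ preclusters. Here $r_d^t$ is the infimum radius of a ball meeting $t$ disjoint unit balls in $\mathbb R^d$. This radius is at least $\sqrt{2-2/t}-1$, with equality for $d\ge t-1$. The resulting upper bound on $\alpha_z(k,tk)$ is $(7+4\sqrt3)^z$ for $t=3$, and it exceeds $\Lambda^z$ by $\Theta(1/t)$ in general.

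**Our results** We show that no preclustering of nearly linear size can get below the limit $\Lambda^z$ of these bounds. In Sects. 2 and 3 we prove that

$$\alpha_z(k,tk)=\Lambda^z+\Theta(1/t^2)\qquad\text{for all integers } t\ge3 \text{ and } k\ge k_0(t),\text{ where }k_0(t)=2^{O(t^3)}.$$

The upper bound is a sharper analysis of the algorithm of [1], which is therefore optimal up to the constant in the second-order term. In Sect. 3 we also show that $\alpha_1^=(k,3k)\le\Lambda$ and $\alpha_2^=(k,4k)\le\Lambda^2$ for all $k$.

In Sect. 4 we prove that for every sufficiently small $\gamma>0$, and $k$ sufficiently large in terms of $\gamma$,

$$\Lambda^z-O\Big(\sqrt{\gamma\log(1/\gamma)}\Big)\ \le\ \alpha_z^=(k,k^{1+\gamma})\ \le\ \alpha_z(k,k^{1+\gamma})\ \le\ \Lambda^z-\Omega(\gamma).$$

In particular, for $k$-median on congruent balls the optimal ratio tends to $3+2\sqrt2$ for every size between $3k$ and $k^{1+o(1)}$, and it drops as soon as the exponent exceeds 1.

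Our lower bounds hold regardless of running time. They use dimension $O(\log k)$ and do not determine the best ratio in a fixed dimension. Our upper bounds use an optimal clustering of ball centers, and we make no claim about running time.

## 2 A Lower Bound for Linear Size

Both of our lower bounds start from a geometric graph with at most $k$ vertices and many more edges, in which edges of length about 1 meet at angles of about $90^\circ$ or more. At the midpoint of each edge we put a ball of radius about $1/\sqrt8$. A natural precluster is a star of edges. But the adversary can push each point away from the center of its star. The point then lies at distance about $\frac12+\frac1{\sqrt8}$ from that center and $\frac12-\frac1{\sqrt8}$ from another vertex, and the quotient of these numbers is $\Lambda$.

Representing edges by points is familiar from hardness proofs for $k$-means [5]. Here we must keep the balls disjoint and defeat every partition, including centroids that are chosen after the points. We begin with a version of Blichfeldt's inequality [6].

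**Lemma 1** *Let $y_1,\dots,y_m$ be points and let $T_1,\dots,T_m\in[0,T]$ satisfy $|y_iy_j|^2\ge T_i^2+T_j^2$ for all $i\ne j$. Then $\sum_j(T_j^2-|y_jq|^2)_+\le T^2$ for every point $q$.*

*Proof* After discarding points, we may assume that all terms are positive and that $m\ge1$. We have

$$m\sum_j|y_jq|^2\ \ge\ \sum_{i<j}|y_iy_j|^2\ \ge\ (m-1)\sum_jT_j^2 .$$

Hence the sum in the lemma is at most $\frac1m\sum_jT_j^2\le T^2$. □

**The construction** To get strictly above $\Lambda$ we use slightly obtuse angles and many slightly different edge lengths. The constants have not been optimized. Given $t$, set

$$G:=30000\,t,\qquad N:=(600G)^2+1,\qquad a_g:=1+3g/\sqrt N\quad(1\le g\le G).$$

Then $N$ is odd and $1\le a_g\le1.005$. Let $M\subset\{0,1\}^N$ consist of the vectors with $(N-1)/2$ or $(N+1)/2$ ones. For $k\ge2^{NG}$, choose $N_0\ge0$ such that

$$V:=\{0,1\}^{N_0}\times M^G$$

satisfies $k/2<|V|\le k$. The coordinates form blocks $0,1,\dots,G$. Two vertices of $V$ form an *edge of type* $g\ge1$ if they differ in a single coordinate and this coordinate is in block $g$. Every vertex has $(N+1)/2$ edges of each type, so the number of edges is $n\ge kGN/8$.

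For a vector $x$, let $x^g$ be its block $g$ and let $\sigma_g(x)$ be the sum of the coordinates of $x^g$. Let $\Phi$ be the linear map that fixes block 0 and, in each block $g\ge1$, subtracts the mean coordinate and then multiplies by $a_g$. Thus

$$|\Phi(x)|^2=|x^0|^2+\sum_{g=1}^Ga_g^2\Big(|x^g|^2-\frac{\sigma_g(x)^2}N\Big),\tag{1}$$

and all terms are nonnegative. If $x$ is the difference of two points in the convex hull of $V$, then $|\sigma_g(x)|\le1$ for $g\ge 1$. In that case $\sigma_g(x)^2\le\|x^g\|_1$, and so

$$|\Phi(x)|^2\ge|x|^2-\|x\|_1/N.\tag{2}$$

The image of an edge $e$ of type $g$ has length $\ell_e=a_g\sqrt{1-1/N}$. Let $c_e$ be the midpoint of this image. Put $\kappa:=(1+\frac1{2N})/\sqrt8$, and let $b_e$ be the ball with center $c_e$ and radius $\kappa\ell_e$. This radius is less than $a_g/\sqrt8$.

**Lemma 2** *The balls $b_e$ are pairwise disjoint.*

*Proof* Take two edges, and let $x$ be the difference of their midpoints before $\Phi$ is applied.

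Suppose that they have types $g\ne h$. Then $|x^g|^2\ge1/4$ and $|\sigma_g(x)|=1/2$, and likewise for $h$. By (1),

$$|\Phi(x)|^2\ge\tfrac14(a_g^2+a_h^2)(1-1/N)\ge\tfrac18(a_g+a_h)^2 .$$

The second inequality is equivalent to $(a_g-a_h)^2\ge2(a_g^2+a_h^2)/N$, which holds because $(a_g-a_h)^2\ge9/N$.

Now suppose that both have type $g$. If they flip different coordinates, then $|x^g|^2\ge1/2$ and $\sigma_g(x)=0$, so $|\Phi(x)|^2\ge a_g^2/2$. If they flip the same coordinate, then $x$ is a nonzero vector with entries in $\{0,\pm1\}$, and (2) gives $|\Phi(x)|^2\ge1-1/N>a_g^2/2$.

In each case the distance between the centers exceeds the sum of the radii. □

Let $\lambda:=\frac12-\kappa\in(0.14,0.15)$. When an edge $e$ is directed from its tail $u$ to its head $v$, we place its point at

$$p_e:=\Phi\big(\lambda u+(1-\lambda)v\big)\in b_e .$$

This point has distance $\lambda\ell_e$ from $\Phi(v)$. Its distance from $\Phi(u)$ is $T_e:=(1-\lambda)\ell_e\in(0.84,0.87)$. The next lemma says that any precluster can be made to pay $T_e^z$ per edge, up to one additive constant.

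**Lemma 3** *Every nonempty set $F$ of edges can be directed so that, for every point $q$,*

$$\sum_{e\in F}|p_eq|^z\ \ge\ \sum_{e\in F}T_e^z-666 .$$

*Proof* Choose $o\in V$ minimizing $\sum_{e\in F}|c_e\Phi(o)|$. Direct each edge towards the endpoint with the larger Hamming distance from $o$, and call this distance the *level* of the edge.

Fix $q$. We may assume that the average of $|p_eq|$ over $F$ is at most 1, since otherwise the left-hand side exceeds $|F|$. Every $p_e$ is within distance $1/2$ of $c_e$ and of the image of its head. Hence the average of $|c_eq|$ is at most $3/2$, and some vertex $v$ has $|\Phi(v)q|\le3/2$. The average of $|c_e\Phi(v)|$ is then at most 3, and by the choice of $o$ so is the average of $|c_e\Phi(o)|$. It follows that $|q\Phi(o)|\le9/2$.

Consequently, if $|p_eq|<T_e$, then the image of the head of $e$ is within distance 6 of $\Phi(o)$. By (2), the level $h$ of such an edge satisfies $h(1-1/N)\le36$, so $h\le36$.

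At most $h$ edges of level $h$ share a head. We can therefore split the edges of levels $1,\dots,36$ into $1+\dots+36=666$ classes, each consisting of edges of a single level with distinct heads. We claim that any two edges $e=(u,v)$ and $e'=(u',v')$ in one class satisfy

$$|p_ep_{e'}|^2\ge T_e^2+T_{e'}^2.\tag{3}$$

- Suppose $u=u'$. The vectors $\Phi(v-u)$ and $\Phi(v'-u)$ are orthogonal if the types differ. If both types equal $g$, then both edges turn a 0 into a 1 or both turn a 1 into a 0, and the inner product is $-a_g^2/N$. So the angle at $\Phi(u)$ is at least $90^\circ$, which gives (3).
- Suppose $u\ne u'$. Since the levels agree, $|u-u'|^2\ge2$ and $|v-v'|^2\ge2$. In a coordinate where $v$ and $v'$ differ, one of them agrees with $o$, and then so does the corresponding tail. In such a coordinate $u-u'$ is thus zero or equal to $v-v'$. Hence $\langle u-u',v-v'\rangle\ge0$. The vector $x:=\lambda(u-u')+(1-\lambda)(v-v')$ has $\|x\|_1\le72$, so (2) gives
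$$|p_ep_{e'}|^2\ge2(1-\lambda)^2+2\lambda^2-72/N\ge2(1-\lambda)^2+0.03\ge2(1-\lambda)^2\cdot1.005^2 .$$
This implies (3).

By Lemma 1, the sum of $(T_e^2-|p_eq|^2)_+$ over a class is at most $0.87^2$. The sum of $(T_e-|p_eq|)_+$ is then at most $0.87^2/0.84$. Both numbers are less than 1, and summing over the classes proves the lemma. □

**Theorem 4** *For every integer $t\ge3$ there is a $k_0(t)=2^{O(t^3)}$ with the following property. For all $k\ge k_0(t)$ there is a set of disjoint balls in dimension $O(\log k)$ for which every preclustering of size $tk$ has ratio $\Lambda^z+\Omega(1/t^2)$.*

*Proof* Take $k_0(t):=2^{NG}$ and the balls $b_e$. The dimension is $N_0+NG\le2\log_2k$. Given a preclustering $\mathcal C$ of size $tk$, apply Lemma 3 to each precluster, and let $P$ be the resulting instance. Since $\sum_eT_e^z\ge n/2\ge1875\,tkN$, we get

$$\mathcal C\text{-}\mathrm{Cost}_z(P)\ge\sum_eT_e^z-666\,tk\ge\Big(1-\frac{0.4}N\Big)(1-\lambda)^z\sum_e\ell_e^z .$$

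Using $\Phi(V)$ as centroids shows that $\mathrm{Opt}_z(P,k)\le\lambda^z\sum_e\ell_e^z$.

We have $(1-\lambda)/\lambda=(1+2\kappa)/(1-2\kappa)$. As a function of $\kappa$, this equals $\Lambda$ at $1/\sqrt8$ and has derivative greater than 46 on $[1/\sqrt8,1/2)$. Hence $(1-\lambda)/\lambda\ge\Lambda+8/N\ge\Lambda(1+1/N)$. The ratio of $\mathcal C$ is therefore at least

$$\Lambda^z\Big(1+\frac1N\Big)\Big(1-\frac{0.4}N\Big)\ge\Lambda^z\Big(1+\frac1{2N}\Big),$$

and $N=\Theta(t^2)$. □

## 3 Matching Upper Bounds

We now analyze the following algorithm of Abam et al. [1], which uses at most $tk$ preclusters. We assume $n>(t-1)k$, since otherwise singletons give cost zero.

PreClustering$(B,k,t)$

1. Call the $(t-1)k$ largest balls *large*, breaking ties arbitrarily, and make each a singleton precluster. Call the other balls *small*.
2. Find an optimal set $Q$ of at most $k$ centroids for the centers of the small balls. For each small ball $b_j$, let $q_j\in Q$ be a centroid nearest to $c_j$.
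3. Group the small balls according to $q_j$, and return the resulting preclustering $\mathcal C$.

Fix a $B$-instance $P$ and an optimal set $S$ of centroids for $P$. Let $s_j\in S$ be nearest to $p_j$, and put $\Delta_j:=|p_js_j|$. Let $\rho$ be the largest radius of a small ball, and call $r_j^z$ the *weight* of $b_j$. Define

$$W:=\sum_{\text{small}}r_j^z,\qquad X:=\sum_{\text{small}}\Delta_j^z,\qquad Y:=\sum_{\text{large}}\Delta_j^z ,$$

so that $\mathrm{Opt}_z(P,k)=X+Y$. As in [1, Lemma 13], the optimality of $Q$ and Minkowski's inequality give

$$\Big(\sum_{\text{small}}|c_jq_j|^z\Big)^{1/z}\le\Big(\sum_{\text{small}}|c_js_j|^z\Big)^{1/z}\le X^{1/z}+W^{1/z},\tag{4}$$

$$\mathcal C\text{-}\mathrm{Cost}_z(P)^{1/z}\le\Big(\sum_{\text{small}}|p_jq_j|^z\Big)^{1/z}\le X^{1/z}+2W^{1/z}.\tag{5}$$

Our improvements come from better lower bounds on $X+Y$ in terms of $W$.

**Lemma 5** *Let $r>0$, let $J$ be a set of indices with $r_j\ge r$, and put $\delta_j:=(2-(1+\Delta_j/r)^2)_+$. Then*

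*(i) $\sum_{j\in J}\delta_j\le2k$,*

*(ii) $\sum_{j\in J}\Delta_j^z\ge(\beta r)^z(|J|-2zk)$.*

*Proof* Inside each $b_j$ with $j\in J$, take a ball of radius $r$ that contains $p_j$. The centers of these balls are at distance at least $2r$ from each other, and the $j$-th is within $r+\Delta_j$ of $s_j$. Applying Lemma 1 at each point of $S$, with all $T_j=\sqrt2\,r$, gives (i).

For $0\le x\le\beta$ we have $2-(1+x)^2\ge1-(2+\beta)x=1-x/\beta$. Hence $\Delta_j/(\beta r)\ge1-\delta_j\ge0$, and this also holds if $\Delta_j>\beta r$. So $(\Delta_j/(\beta r))^z\ge1-z\delta_j$, and (ii) follows from (i). □

**Theorem 6** *For every $k$, every set of disjoint congruent balls in any dimension has*

*(i) a $(3k,\,3+2\sqrt2)$-preclustering for $k$-median,*

*(ii) a $(4k,\,17+12\sqrt2)$-preclustering for $k$-means.*

*Proof* Scale the radii to 1, and apply Lemma 5 to all balls with $r=1$.

For (i), take $t=3$. Then $W=n-2k$, so $\mathrm{Opt}_1(P,k)\ge\beta W$. By (5) the ratio is at most $1+2/\beta=\Lambda$.

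For (ii), take $t=4$, so that $W=n-3k$. Let $\tau:=\beta/\sqrt2$. For any $\omega>\tau$,

$$\omega\Delta_j^2+\tau\delta_j\ \ge\ (\omega-\tau)\Delta_j^2-2\tau\Delta_j+\tau\ \ge\ \tau-\frac{\tau^2}{\omega-\tau}.$$

The right-hand side equals $\beta^2$ for $\omega=1$ and $2\tau/3$ for $\omega=4\tau$. We use the first value for the small balls and the second for the $3k$ large balls. Summing and using Lemma 5(i) gives $X+4\tau Y+2k\tau\ge\beta^2W+2k\tau$. Thus $2\beta W\le(2/\beta)X+4\sqrt2\,Y$. By (5) and the Cauchy–Schwarz inequality,

$$\mathcal C\text{-}\mathrm{Cost}_2(P)\le\Big(1+\frac2\beta\Big)(X+2\beta W)\le\Lambda\big(\Lambda X+4\sqrt2\,Y\big)\le\Lambda^2(X+Y).\qquad\square$$

By Theorem 4, the assumption that the balls are congruent cannot be dropped from Theorem 6. For arbitrary radii we group the balls by radius and apply a Rankin-type argument [13] in each group.

**Lemma 7** *Let $0<\delta\le1$ and let $A$ be a set of at most $k$ points. The small balls $b_j$ whose center is within distance $(\sqrt2-\delta)r_j$ of $A$ have total weight at most $10k\rho^z\delta^{-3/2}$.*

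*Proof* It suffices to prove the bound $10\rho^z\delta^{-3/2}$ for a single point, which we take as the origin. The balls in question then satisfy $|c_j|^2\le(2-\delta)r_j^2$. For $h=0,1,\dots$, let group $h$ contain those with $(1+\sqrt\delta)^{-h-1}<r_j/\rho\le(1+\sqrt\delta)^{-h}$. Two balls in one group have $(r_i-r_j)^2\le\delta r_ir_j$. As they are disjoint,

$$2\langle c_i,c_j\rangle\le(2-\delta)(r_i^2+r_j^2)-(r_i+r_j)^2=(r_i-r_j)^2-\delta(r_i^2+r_j^2)\le-\delta r_ir_j .$$

For a group of $m\ge1$ balls we obtain $0\le|\sum_jc_j/r_j|^2\le2m-\delta\binom m2$, so $m\le5/\delta$. The total weight is at most

$$\frac5\delta\,\rho^z\sum_{h\ge0}(1+\sqrt\delta)^{-h}\le10\rho^z\delta^{-3/2}.\qquad\square$$

**Theorem 8** *For all $k$, all integers $t\ge3$ and every set $B$ of disjoint balls in any dimension, PreClustering$(B,k,t)$ has ratio $\Lambda^z+O(1/t^2)$.*

*Proof* The analysis behind [1, Theorem 7] bounds the ratio by $(7+4\sqrt3)^z$ for all $t\ge3$. We may thus assume that $t$ exceeds a suitable constant, so that

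$$\delta:=\Big(\frac{20}{\beta^z(t-5)}\Big)^2\le\frac{\beta^z}2 .$$

For a small ball put $\theta_j:=(\beta-\Delta_j/r_j)_+$. Since $2\beta<1$, we have $\Delta_j^z\ge(\beta^z-\theta_j)r_j^z$. If $\theta_j\ge x>0$, then $|c_js_j|\le(\sqrt2-x)r_j$. Lemma 7 therefore gives

$$\sum_{\text{small}}\theta_jr_j^z\le\delta W+\int_\delta^110k\rho^zx^{-3/2}\,dx\le\delta W+\frac{20k\rho^z}{\sqrt\delta}.$$

On the other hand, Lemma 5(ii) for the large balls, with $r=\rho$, gives

$$Y\ge(\beta\rho)^z(t-5)k.\tag{6}$$

By the choice of $\delta$, the right-hand side equals $20k\rho^z/\sqrt\delta$. Hence $X+Y\ge(\beta^z-\delta)W$. By (5) the ratio is at most $\big(1+2(\beta^z-\delta)^{-1/z}\big)^z=\Lambda^z+O(\delta)$. □

Theorems 4 and 8 together determine the optimal ratio for linear size up to the constant in the second-order term.

**Corollary 1** *For all integers $t\ge3$ and $k\ge k_0(t)$ we have $\alpha_z(k,tk)=\Lambda^z+\Theta(1/t^2)$.*

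## 4 Preclusterings of Superlinear Size

The construction of Sect. 2 has only $O(k\log k)$ balls. In this section we first show that the barrier $\Lambda^z$ persists up to size $k^{1+o(1)}$, and then that it persists no further. Both proofs use the following standard volume estimate.

**Lemma 9** *Two balls of radius $R$ in $\mathbb R^d$ whose centers are at distance at most $h\le R$ share at least a fraction $2^{-1/2}(1-h^2/(2R^2))^{d/2}$ of their volume.*

*Proof* Place the centers on the first axis, symmetrically about the origin. Since $(|x_1|+h/2)^2\le2x_1^2+h^2/2$, both balls contain the ellipsoid $2x_1^2+x_2^2+\dots+x_d^2\le R^2-h^2/2$. Its volume is the stated fraction. □

We need a graph of polynomial average degree whose edge midpoints are well separated. This is related to the search for finite packings in which each ball touches many others [2]. Since we do not need exact tangencies, the deletion method [3] suffices.

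**Lemma 10** *Fix $0<\varepsilon\le1/2$, and let $\eta:=\varepsilon^2/4$ and $r:=\sqrt{(1-\varepsilon)/8}$. For sufficiently large $k$ and $d:=\lfloor\ln k/\ln(1/\eta)\rfloor$, there is a graph on $k$ points of $\mathbb R^d$ such that*

*(i) there are at least $ke^{\eta d/2}/4$ edges, each of length at most 1,*

*(ii) the balls of radius $r$ centered at the midpoints of the edges are disjoint,*

*(iii) every ball of radius $1-2\eta$ contains fewer than $d$ vertices.*

*Proof* Define $L$ by $kL^{-d}=e^{\eta d}$. Since $k^{1/d}\to1/\eta$, we have $1/(2\eta)\le L\le1/\eta$ for large $k$. In particular $L^2\ge1/\eta$. Choose $k$ independent uniform points in a ball $K$ of radius $L$, and join two points if their distance is at most 1.

*Edges.* Integrating over the difference of two points and using Lemma 9, we find that they are joined with probability at least $L^{-d}\,2^{-1/2}(1-\eta/2)^{d/2}$. As $1-\eta/2\ge e^{-\eta}$, the expected number of edges is at least $ke^{\eta d/2}/3$ for large $k$.

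*Conflicts.* A conflict is a pair of edges whose midpoints are within distance $2r$. The map sending two points to their midpoint and their difference preserves volume. Hence two random points form an edge with midpoint in a given ball of radius $2r$ with probability at most $L^{-d}(2r/L)^d$. The expected number of conflicts with four distinct endpoints is thus at most

$$k^4L^{-3d}(2r)^d\le k\big(e^{3\eta}/\sqrt2\big)^d\le k .$$

Two edges with a common endpoint conflict exactly when their other endpoints are within distance $4r$. The expected number of such conflicts is at most $k^3L^{-2d}\Pr[|UU'|\le4r]$, where $U$ and $U'$ are independent and uniform in a unit ball. The intersection of two unit balls with centers at distance $x$ lies in a ball of radius $\sqrt{1-x^2/4}$. Also, $x^2(1-x^2/4)$ increases on $[0,4r]$ and equals $1-\varepsilon^2$ at $4r$. Therefore

$$\Pr[|UU'|\le4r]\le\int_0^{4r}d\cdot x^{d-1}(1-x^2/4)^{d/2}\,\mathrm dx\le\sqrt2\,d\,(1-\varepsilon^2)^{(d-1)/2}\le2d\,e^{-2\eta d}.$$

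So we expect at most $2dk$ conflicts of this kind.

*Crowded balls.* Take an $\eta$-net of $K$ with at most $(3L/\eta)^d$ points. Suppose that some ball violates (iii). Projecting its center onto $K$ does not increase the distance to any vertex, so some ball of radius $1-\eta$ around a net point contains $d$ vertices. A fixed ball of this radius contains at most $k((1-\eta)/L)^d\le1$ vertices in expectation. It thus contains $d$ or more with probability at most $1/d!$. Hence (iii) fails with probability at most $(3/\eta^2)^d/d!$. This is less than $k^{-2}$ for large $k$, because $k\le\eta^{-d-1}$.

Now take the number of edges, subtract the number of conflicts, and subtract a further $k^2$ if (iii) fails. For large $k$ the expectation of this quantity is at least $ke^{\eta d/2}/4$. An outcome with at least this value satisfies (iii), and deleting one edge from each conflict gives (i) and (ii). □

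**Theorem 11** *For every sufficiently small $\gamma>0$ and all $k$ sufficiently large in terms of $\gamma$, there is a set of disjoint congruent balls in dimension $O(\log k)$ for which every preclustering of size $k^{1+\gamma}$ has ratio at least $\Lambda^z-O(\sqrt{\gamma\log(1/\gamma)})$.*

*Proof* Apply Lemma 10 with $\varepsilon:=\sqrt{20\gamma\ln(1/\gamma)}$, and take the $n$ balls in (ii). Then $\eta=5\gamma\ln(1/\gamma)\ge\gamma$, so $\eta/\ln(1/\eta)\ge5\gamma$. It follows that $f:=k^{1+\gamma}\le ke^{\eta d/4}$ for large $k$.

Let $\mathcal C$ have size $f$, and view each precluster as a subgraph. Direct each edge towards the endpoint of smaller degree in that subgraph, breaking ties arbitrarily. A vertex of in-degree $i$ then has $i$ neighbors of degree at least $i$. So in a precluster with $m$ edges, all in-degrees are at most $\sqrt{2m}$.

For an edge directed from $u$ to $v$, put its point at $p:=\frac12(u+v)+r(v-u)$. This point lies in the ball of the edge, and $|pv|\le\frac12-r$. The resulting instance $P$ therefore has $\mathrm{Opt}_z(P,k)\le n(\frac12-r)^z$.

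Let $q$ be any centroid for a precluster with $m$ edges. If $|pq|\le\frac12+r-2\eta$, then $|vq|\le1-2\eta$. By (iii), at most $d\sqrt{2m}$ points of the precluster are this close to $q$. By the Cauchy–Schwarz inequality, the number of such points in all preclusters together is at most $d\sqrt{2nf}$. This is at most $\varepsilon n$ for large $k$, since $f/n\le4e^{-\eta d/4}$. The ratio is thus at least

$$(1-\varepsilon)\left(\frac{1/2+r-2\eta}{1/2-r}\right)^z=\Lambda^z-O(\varepsilon).\qquad\square$$

**Getting below the barrier** We will show that if the algorithm of Sect. 3 has ratio close to $\Lambda^z$, then the input contains a graph like those in our constructions, and that such a graph must be sparse. Call a ball with center $c$ and radius $r$ *$\varepsilon$-taut* for a point set $A$ if there are $x,y\in A$ with

$$|cx|^2\le(2+\varepsilon)r^2,\qquad|cy|^2\le(2+\varepsilon)r^2,\qquad|xy|^2\ge(8-\varepsilon)r^2 .$$

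We use the Johnson–Lindenstrauss lemma [11] in the following form: any $m\ge2$ points of a Euclidean space can be mapped into $\mathbb R^D$, with $D=O(\log m)$, so that every distance is multiplied by a factor in $[1,2]$. Following this map by a random ball is an idea from Euclidean locality-sensitive hashing [4], which has also been used to build sparse spanners [8].

**Lemma 12** *Let $0<\varepsilon\le10^{-4}$ and let $A$ be a set of at most $2k$ points. The small balls that are $\varepsilon$-taut for $A$ have total weight $O(\varepsilon^{-2}k^{1+O(\varepsilon)}\rho^z)$.*

*Proof* Group the balls by squared radius into consecutive ranges of ratio $1+\varepsilon$, going down from $\rho^2$. Since $\sum_{h\ge0}(1+\varepsilon)^{-hz/2}=O(1/\varepsilon)$, it suffices to show that each group has $O(\varepsilon^{-1}k^{1+O(\varepsilon)})$ balls.

Scale a group so that its squared radii lie in $[1,1+\varepsilon]$. For each of its balls, with center $c$, choose a pair $xy$ as in the definition. Then $|cx|^2,|cy|^2\le2+4\varepsilon$ and $7\le|xy|^2\le9$. The squared distance from $c$ to the midpoint of $xy$ is

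$$\tfrac12\big(|cx|^2+|cy|^2\big)-\tfrac14|xy|^2\le5\varepsilon .$$

So the midpoint lies in the ball, and different balls have different pairs. Let $E$ be the set of these pairs, viewed as edges on $A$.

Put $R:=1/(8\sqrt\varepsilon)$. We claim that every $A'\subseteq A$ of diameter at most $2R$ spans at most $|A'|/(4\varepsilon)$ edges. By induction it suffices to find a vertex of degree at most $1/(4\varepsilon)$ in $A'$ when $|A'|\ge2$. Let $x,x'$ be a diametral pair of $A'$, and let $\nu$ be the unit vector pointing from $x$ to $x'$. A neighbor $y\in A'$ of $x$ has $|yx'|\le|xx'|$, and hence

$$\langle y-x,\nu\rangle\ge\frac{|xy|^2}{2|xx'|}\ge14\sqrt\varepsilon .$$

The center $c$ of the ball of $xy$ then satisfies $\langle c-x,\nu\rangle\ge7\sqrt\varepsilon-\sqrt{5\varepsilon}\ge4\sqrt\varepsilon$. Two such centers $c,c'$ are at distance at least 2, so $\langle c-x,c'-x\rangle\le4\varepsilon$. If $x$ has $m$ neighbors in $A'$, summing over their balls gives

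$$16\varepsilon m^2\le\Big|\sum_c(c-x)\Big|^2\le3m+4\varepsilon m^2 .$$

Thus $m\le1/(4\varepsilon)$, which proves the claim.

Now map $A$ into $\mathbb R^D$, with $D=O(\log 2k)$, by the Johnson–Lindenstrauss lemma. For $o\in\mathbb R^D$, let $A_o$ consist of the points whose image is within distance $R$ of $o$. The claim applies to every $A_o$. We integrate it over $o$ and divide by the volume of a ball of radius $R$. Each vertex contributes 1 to the integral of $|A_o|$. The image of an edge has length at most 6, so by Lemma 9 each edge contributes at least $2^{-1/2}(1-1152\varepsilon)^{D/2}$ to the integral of the number of spanned edges. We conclude that

$$|E|\le\sqrt2\,(1-1152\varepsilon)^{-D/2}\cdot\frac{|A|}{4\varepsilon}=O\big(\varepsilon^{-1}k^{1+O(\varepsilon)}\big).\qquad\square$$

**Theorem 13** *Let $0<\gamma\le1$ and let $k$ be sufficiently large in terms of $\gamma$. Then every set of disjoint balls in any dimension has a $(k^{1+\gamma},\,\Lambda^z-\Omega(\gamma))$-preclustering.*

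*Proof* Run PreClustering$(B,k,t)$ with $t:=\lfloor k^\gamma\rfloor$, and use the notation of Sect. 3. Let $\varepsilon$ be $\gamma$ times a small absolute constant, to be fixed at the end. Suppose for a contradiction that some instance $P$ has

$$\mathcal C\text{-}\mathrm{Cost}_z(P)>(\Lambda-\varepsilon)^z(X+Y).\tag{7}$$

Together with (5), this gives $(\Lambda-1-\varepsilon)(X+Y)^{1/z}<2W^{1/z}$. Using also (6), we obtain

$$X+Y\le(\beta^z+O(\varepsilon))W\qquad\text{and}\qquad\rho^z=O\big(W/(tk)\big).\tag{8}$$

Pick a small ball $b_j$ at random, with probability $r_j^z/W$, and set

$$u:=\frac{p_j-c_j}{r_j},\qquad v:=\frac{s_j-c_j}{r_j},\qquad w:=\frac{c_j-q_j}{r_j}.$$

Then $|u|\le1$. By (8) and (4),

$$\mathbb E|v-u|^z=X/W\le\beta^z+O(\varepsilon),\qquad\mathbb E|w|^z\le(\sqrt2)^z+O(\varepsilon).\tag{9}$$

Call the ball *exceptional* if $\min(|v|,|w|)<\sqrt2-\varepsilon$. By Lemma 7 and (8), this has probability $O(\varepsilon^{-3/2}/t)$, which is at most $\varepsilon$ for large $k$. A ball that is not exceptional has $|v-u|\ge\beta-\varepsilon$. Hence $X/W\ge\beta^z-O(\varepsilon)$. Since $\Lambda\beta=1+\sqrt2$, Inequalities (5) and (7) now give

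$$\mathbb E|u+w|^z\ge\mathcal C\text{-}\mathrm{Cost}_z(P)/W\ge(1+\sqrt2)^z-O(\varepsilon).\tag{10}$$

Consider the three random variables

$$|v-u|^z-(\beta-\varepsilon)^z,\qquad|w|^z-(\sqrt2-\varepsilon)^z,\qquad(1+|w|)^z-|u+w|^z .$$

Each has expectation at most $O(\varepsilon)$, by (9), (10) and Minkowski's inequality. Each is always at least $-2$, and is nonnegative unless the ball is exceptional. So their positive parts also have expectation $O(\varepsilon)$. By Markov's inequality, with probability at least $1/2$ the ball is not exceptional and all three variables are $O(\varepsilon)$. Using $|v|\le1+|v-u|$, we see that such a ball satisfies

$$|v|,|w|=\sqrt2\pm O(\varepsilon),\qquad|v-u|\le\beta+O(\varepsilon),\qquad|u+w|\ge1+\sqrt2-O(\varepsilon).$$

We substitute these bounds and $|u|\le1$ into the identities

$$\begin{aligned}|v-\sqrt2u|^2&=(2-\sqrt2)|u|^2-(\sqrt2-1)|v|^2+\sqrt2\,|v-u|^2,\\|w-\sqrt2u|^2&=(2+\sqrt2)|u|^2+(\sqrt2+1)|w|^2-\sqrt2\,|u+w|^2 .\end{aligned}$$

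In both the constant terms cancel, so both quantities are $O(\varepsilon)$. Thus $|v-w|^2=O(\varepsilon)$, and

$$|s_jq_j|^2/r_j^2=|v+w|^2=2|v|^2+2|w|^2-|v-w|^2\ge8-O(\varepsilon).$$

We have shown that small balls of total weight at least $W/2$ are $O(\varepsilon)$-taut for $Q\cup S$. Lemma 12 and (8) then give

$$W/2=O\big(\varepsilon^{-2}k^{O(\varepsilon)}\,W/t\big).$$

Fix the constant $\varepsilon/\gamma$ so small that Lemma 12 applies and the factor $k^{O(\varepsilon)}$ is at most $k^{\gamma/2}$. As $t=\lfloor k^\gamma\rfloor$, we have a contradiction for large $k$. The ratio is therefore at most $(\Lambda-\varepsilon)^z=\Lambda^z-\Omega(\gamma)$. □

**Corollary 2** *Let $f$ be a function of $k$, and let $k\to\infty$.*

*(i) If $3k\le f(k)\le k^{1+o(1)}$, then $\alpha_1^=(k,f(k))\to3+2\sqrt2$.*

*(ii) If $4k\le f(k)\le k^{1+o(1)}$, then $\alpha_2^=(k,f(k))\to17+12\sqrt2$.*

*(iii) If $f(k)/k\to\infty$, then $\alpha_z(k,f(k))\to\Lambda^z$ if and only if $f(k)=k^{1+o(1)}$.*

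*Proof* If $f(k)\le k^{1+o(1)}$, then Theorem 11 applies with every small $\gamma$, which gives the lower bounds. The upper bounds follow from Theorem 6, and from Theorem 8 with $t=\lfloor f(k)/k\rfloor$. In the remaining case of (iii) there is a $0<\gamma\le1$ with $f(k)\ge k^{1+\gamma}$ for infinitely many $k$, and Theorem 13 rules out convergence to $\Lambda^z$. □

## 5 Concluding Remarks

We have determined the best dimension-independent ratios for $k$-median and $k$-means preclusterings of size $tk$ and large $k$, up to the constant in a $\Theta(1/t^2)$ term. For congruent balls we found the exact limiting ratios, for $t\ge3$ and $t\ge4$ respectively.

Some questions remain. For arbitrary radii and exactly $3k$ preclusters, the optimal $k$-median ratio for large $k$ is strictly above $3+2\sqrt2$ and at most $7+4\sqrt3$, but we do not know its value. We also do not know whether $4k$ can be replaced by $3k$ in Theorem 6(ii). Finally, the gain from $k^{1+\gamma}$ preclusters lies between $\Omega(\gamma)$ and $O(\sqrt{\gamma\log(1/\gamma)})$, and its true order is open.
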